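# Multi-View Independent Component Analysis with Delays and Dilations: A Short Identifiability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view independent component analysis (ICA) looks for sources that several recordings have in common. In the MVICAD² model of Heurtebise, Chehab, Ablin and Gramfort, each view sees each source with its own delay and dilation. Their identifiability proof applies Comon's theorem to every view, then reconciles the views with the Lévy–Cramér theorem. We give a shorter, self-contained proof that needs neither result and has no reconciliation stage. We stack the views at times when they all see the same source sample, and differentiate one identity between log-densities three times. This identifies the label, scale and timing of that source in all views at once. No density or moment condition is placed on the sources. We also correct the published formula for the delay indeterminacy.

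## Introduction and related works

### Introduction

Group studies in neuroimaging record many subjects in order to find the activity they share. Multi-view ICA treats each subject as a view, that is, a noisy linear mixture of common independent sources. Since responses differ in latency and speed, MVICAD² (Heurtebise et al., 2025) lets each view shift and stretch the time axis of each source. Its main theorem says that the law of the data determines the mixing matrices, delays and dilations, up to indeterminacies common to all views.

Most of the original proof goes into showing that the indeterminacies are common. Treating the views separately leaves each with its own permutation, scales and clock, and these must then be shown to agree. We avoid this by never separating the views. The aligned sum of one source over all views is a non-Gaussian independent component of the stacked data, so any other description of the data must contain that component too. Comparing its coefficients gives the whole theorem.

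Section 1 recalls the model, states the theorem and compares it with the published version. Section 2 discusses its scope. The complete proof is in Appendix A.

### Related works

Richard et al. (2020) proved identifiability for views without time shifts. They apply Theorem 11 of Comon (1994), which rests on the Darmois–Skitovich theorem, to each view, and then subtract two views. Heurtebise et al. (2023) extended this scheme to delays, and Heurtebise et al. (2025) to dilations. We know of no other proof for the last model.

Stacking views into one ICA model appears in Podosinnikova et al. (2016). Pandeva and Forré (2023) treat noisy views with shared and individual sources through a theorem of Kagan et al. (1973), for which Forré (2026) gives a proof based on finite differences and Marcinkiewicz's theorem. These models have no delays or dilations.

Differentiating the log-density is a known route to single-view ICA; see Lin (1998), Theis (2004) and Hyvärinen et al. (2023, Section 3.2). Our Lemma 1 is a version of that argument, and we do not claim it as new. The splitting of aligned views into their mean and Gaussian residuals comes from the likelihood computation of Richard et al. (2020). Our contribution is to combine these ideas, at suitably chosen times, so that the theorem can be read from one row of a matrix.

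## 1 Method

**Notation.** We write $[\![m]\!]=\{1,\dots,m\}$. The vector $\mathbf e_a$ is the $a$-th basis vector and $\mathbf 1$ is a vector of ones. Products $\odot$ and quotients of vectors are entrywise. Primes mark a second set of parameters, and $f^{(r)}$ is the $r$-th derivative of $f$. Constants count as Gaussian variables.

### 1.1 Model

There are $m\ge1$ views and $p\ge 1$ sources. At time $t\in\mathbb R$, view $i$ records

$$
\mathbf X^i(t)=A^i\Big(\big(S_j(\phi^i_j(t))\big)_{j\in[\![p]\!]}+\mathbf N^i(t)\Big),
\qquad \phi^i_j(t)=\rho^i_j\,(t-\tau^i_j). \tag{1}
$$

We call $\phi^i_j$ the *warp* of source $j$ in view $i$. As in Heurtebise et al. (2025, Section 1.1), the noise has law $\mathcal N(0,\sigma^2I_p)$ with $\sigma>0$.

### 1.2 Identifiability

Two sets of parameters are *equivalent* if they give the same finite-dimensional laws to the family $(\mathbf X^i(t))_{i,t}$.

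**Assumption 1.** The vectors $\mathbf S(t)$ are i.i.d., and their law $\mathbb P_{\mathbf S}$ has independent, non-constant coordinates. The vectors $\mathbf N^i(t)$ are independent of one another and of $\mathbf S$. Every $A^i\in\mathbb R^{p\times p}$ is invertible and every $\rho^i_j$ is positive.

Let the row vector $\mathbf w^i_j$ be row $j$ of $W^i=(A^i)^{-1}$.

**Theorem 1 (Identifiability).** *Suppose that $(A^i,\boldsymbol\tau^i,\boldsymbol\rho^i,\mathbb P_{\mathbf S},\sigma)$ and $(A'^i,\boldsymbol\tau'^i,\boldsymbol\rho'^i,\mathbb P_{\mathbf S'},\sigma')$ satisfy Assumption 1 and are equivalent, and that no source of the first set is Gaussian. Then there are a permutation $\pi$, scalars $c_j\neq0$ and increasing affine maps $\gamma_j$ such that, for all $i$ and $j$,*

$$
\mathbf w^i_j=c_j\,\mathbf w'^i_{\pi(j)},\qquad \phi'^i_{\pi(j)}=\gamma_j\circ\phi^i_j. \tag{2}
$$

*Equivalently, there are a scale-permutation matrix $P_\star$, with underlying permutation matrix $\Pi$, and vectors $\boldsymbol\tau_\star\in\mathbb R^p$ and $\boldsymbol\rho_\star\in(0,\infty)^p$ such that, for all $i$,*

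$$
A'^i=A^iP_\star,\qquad
\boldsymbol\tau'^i=\Pi^\top\boldsymbol\tau^i+\frac{\boldsymbol\tau_\star}{\Pi^\top\boldsymbol\rho^i},\qquad
\boldsymbol\rho'^i=\frac{\Pi^\top\boldsymbol\rho^i}{\boldsymbol\rho_\star}. \tag{3}
$$

Appendix A contains the proof. The temporal indeterminacy cannot be reduced: for any increasing affine maps $\gamma_j$, the process $(S_j\circ\gamma_j)_j$ has the same law as $\mathbf S$.

### 1.3 Differences with the published statement

Theorem 1 departs from the printed theorem of Heurtebise et al. (2025) in two places. The printed statement is false without these changes.

First, we state non-Gaussianity explicitly. The printed assumption only asks for a law that is not degenerate, but the original proof assumes from its first step that all sources are non-Gaussian. Some such condition is needed. If $\mathbf S(t)\sim\mathcal N(0,I_2)$ and all warps are the identity, replacing every $A^i$ by $A^iR$ gives an equivalent set for any rotation $R$. Appendix B shows that a single Gaussian source can be allowed.

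Second, the printed conclusion for the temporal parameters is

$$
\boldsymbol\tau'^i=(P_\star^\top\boldsymbol\tau^i-\boldsymbol\tau_\star)\odot\boldsymbol\rho_\star,\qquad
\boldsymbol\rho'^i=\frac{P_\star^\top\boldsymbol\rho^i}{\boldsymbol\rho_\star}. \tag{4}
$$

Only $\Pi$ should act on these parameters, since amplitude has no effect on timing. Moreover, the delay formula fails even when $P_\star$ is the identity. Take $p=1$ and $m=2$, with all mixing matrices equal to $1$ and the same source and noise laws in both sets. For $\delta\ne0$ and a positive $r\ne1$, let

$$
\tau^1=\tau'^1=0,\qquad \tau^2=\tau'^2=\delta,\qquad \rho^1=\rho^2=1,\qquad \rho'^1=\rho'^2=r .
$$

The two sets are equivalent, because $S(r\,\cdot)$ has the law of $S$. Yet $P_\star=1$, so (4) forces $\rho_\star=1/r$, then $\tau_\star=0$, and then $\delta=\delta/r$, which is false.

The discrepancy arises where the original proof composes a warping operator with an inverse one and makes the two time substitutions in reverse order. Formula (4), with $\Pi$ in place of $P_\star$, is correct if the warps are parametrized as $t/\rho^i_j+\tau^i_j$ instead. In that case it follows from (2) on writing $\gamma_j(s)=\rho_{\star,\pi(j)}(s-\tau_{\star,\pi(j)})$. Thus (2) covers both conventions.

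## 2 Discussion

The original proof has four parts: Comon's theorem in each view, composition rules for the warping operators, a Lévy–Cramér argument to match the warps, and a further argument to match scales and permutations. Replacing Comon's theorem with a log-density argument would simplify only the first. Stacking removes the other three. What remains uses the chain rule, the rotation invariance of Gaussian noise, and the fact that a characteristic function determines its law. The noise supplies all the smoothness, which is where $\sigma>0$ is used.

The proof also gives slightly more.

- The warps may be arbitrary bijections of $\mathbb R$. Then (2) holds with bijections $\gamma_j$.
- Each non-Gaussian source satisfies (2) for some index $\pi(j)$, whatever the laws of the other sources.
- View $1$ alone determines $\pi$, $c_j$ and $\gamma_j$, so the theorem can be applied to the pairs of views $(1,i)$. Hence only the laws of the pairs $(\mathbf X^1(t),\mathbf X^i(u))$ matter, and pairwise independence of the $\mathbf S(t)$ is enough.

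Like the original, the result concerns sources that are independent across time and data observed at all real times. It does not address temporally correlated sources or estimation from a finite grid.

## Conclusion

Views of the MVICAD² model, sampled at aligned times and stacked, form one square ICA model with smooth densities. A single row of its unmixing matrix gives the label and scale of a source in every view, and the support of that row gives the timing. Identifiability follows because this row is unique up to scale.

## References

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314.

Forré, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Heurtebise, A., Ablin, P., and Gramfort, A. (2023). Multiview independent component analysis with delays. *IEEE International Workshop on Machine Learning for Signal Processing*. arXiv:2312.00484.

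Heurtebise, A., Chehab, O., Ablin, P., and Gramfort, A. (2025). MVICAD²: Multi-view independent component analysis with delays and dilations. arXiv:2501.07426.

Hyvärinen, A., Khemakhem, I., and Monti, R. (2023). Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lin, J. K. (1998). Factorizing multivariate function classes. *Advances in Neural Information Processing Systems*, 10:563–569.

Pandeva, T. and Forré, P. (2023). Multi-view independent component analysis with shared and individual sources. *Uncertainty in Artificial Intelligence*, PMLR 216. arXiv:2210.02083.

Podosinnikova, A., Bach, F., and Lacoste-Julien, S. (2016). Beyond CCA: Moment matching for multi-view models. arXiv:1602.09013.

Richard, H., Gresele, L., Hyvärinen, A., Thirion, B., Gramfort, A., and Ablin, P. (2020). Modeling shared responses in neuroimaging studies through MultiView ICA. *Advances in Neural Information Processing Systems*, 33:19149–19162.

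Theis, F. J. (2004). A new concept for separability problems in blind source separation. *Neural Computation*, 16(9):1827–1850.

## Appendix

Appendix A proves Theorem 1. Appendix B is an extension that Theorem 1 does not use.

### A Identifiability proof

Call a random vector *regular* if its coordinates are independent and each has a positive $C^\infty$ density on $\mathbb R$.

**Lemma 1.** *Let $Q$ be invertible, and let $\mathbf v$ and $\mathbf u=Q\mathbf v$ both be regular. If $u_a$ is not Gaussian, then row $a$ of $Q$ has exactly one nonzero entry.*

*Proof.* Let $f_b$ and $g_b$ be the log-densities of $u_b$ and $v_b$. By change of variables and continuity, for every $\mathbf y$,

$$
\sum_b f_b\big((Q\mathbf y)_b\big)+\log|\det Q|=\sum_b g_b(y_b).
$$

Differentiating in the direction $\mathbf h=Q^{-1}\mathbf e_a$ gives

$$
f_a^{(1)}\big((Q\mathbf y)_a\big)=\sum_b h_b\,g_b^{(1)}(y_b).
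$$

Differentiating in $y_b$ and then in $y_l$, with $l\ne b$, gives $Q_{ab}Q_{al}\,f_a^{(3)}\equiv0$. Since $u_a$ is not Gaussian, $f_a$ is not a polynomial of degree at most two. Hence $Q_{ab}Q_{al}=0$ whenever $b\neq l$. The row is nonzero because $Q$ is invertible. ∎

*Proof of Theorem 1.* Fix a source $j$ and a number $s\in\mathbb R$. Choose the times $t_i$ so that $\phi^i_j(t_i)=s$ for every $i$, and stack the views:

$$
\mathbf x=\big(\mathbf X^1(t_1),\dots,\mathbf X^m(t_m)\big)\in\mathbb R^{mp}.
$$

**Unmixing the stack.** For each source $k$, divide the views into *classes* according to the value of $\phi^i_k(t_i)$. The views in a class $B$ see the same sample $\xi$ of source $k$, so

$$
\big(\mathbf w^i_k\,\mathbf X^i(t_i)\big)_{i\in B}=\xi\mathbf 1+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\sigma^2I).
$$

These vectors are independent as $(k,B)$ varies, since they involve different source samples and different noise coordinates.

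Multiply each of them by an orthogonal matrix $R$ with first row $|B|^{-1/2}\mathbf 1^\top$. The result is $|B|^{1/2}\xi\,\mathbf e_1+R\mathbf n$, where $R\mathbf n\sim\mathcal N(0,\sigma^2I)$ is independent of $\xi$. It is regular, because convolving any law with a Gaussian density gives a positive smooth density.

We have thus built an invertible matrix $M$ such that $M\mathbf x$ is regular. For each pair $(k,B)$, it has a *source row*, written in $m$ blocks as

$$
\mathbf r_{k,B}=|B|^{-1/2}\big(1_{\{1\in B\}}\mathbf w^1_k,\ \dots,\ 1_{\{m\in B\}}\mathbf w^m_k\big).
$$

All other rows give Gaussian coordinates. The coordinate $\mathbf r_{k,B}\,\mathbf x$ is not Gaussian unless source $k$ is. Indeed, suppose it is Gaussian. Dividing its characteristic function by that of the noise shows that $\xi$ has characteristic function $\exp(\sqrt{-1}\,\mu\theta-v\theta^2/2)$ for some real $\mu$ and $v$. Boundedness forces $v\ge0$, so $\xi$ is Gaussian.

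**Comparing one row.** Build $M'$ in the same way from the second set, at the same times $t_i$. Both sets give $\mathbf x$ the same law, so $M'\mathbf x$ is regular, and only its source rows can give non-Gaussian coordinates.

By the choice of the $t_i$, all views form one class for source $j$ in the first set. Lemma 1, with $Q=M(M')^{-1}$, shows that $\mathbf r_{j,[\![m]\!]}$ is a nonzero multiple of a row of $M'$. That row gives a non-Gaussian coordinate, so it is a source row $\mathbf r'_{k,B}$. No block of $\mathbf r_{j,[\![m]\!]}$ vanishes, so $B=[\![m]\!]$. In other words, for some $c\neq 0$,

$$
\mathbf w^i_j=c\,\mathbf w'^i_k\quad\text{and}\quad \phi'^i_k(t_i)=\phi'^1_k(t_1)\qquad\text{for all } i. \tag{5}
$$

The rows of $W'^1$ are linearly independent, so the case $i=1$ determines $k=:\pi(j)$ and $c=:c_j$ regardless of $s$. The rows of $W^1$ are linearly independent, so $\pi$ is injective, hence a permutation. Since $s$ is arbitrary, (5) also says that the increasing affine map $\gamma_j:=\phi'^i_{\pi(j)}\circ(\phi^i_j)^{-1}$ does not depend on $i$. This proves (2).

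To obtain (3), let $P_\star$ have entries $c_j$ at the positions $(j,\pi(j))$ and zeros elsewhere. Then $W^i=P_\star W'^i$, that is, $A'^i=A^iP_\star$. Finally, write $\gamma_j(s)=(s-\tau_{\star,\pi(j)})/\rho_{\star,\pi(j)}$ and compare the zeros and the slopes of the two sides of $\phi'^i_{\pi(j)}=\gamma_j\circ\phi^i_j$. ∎

### B Allowing one Gaussian source

**Proposition 1.** *Theorem 1 remains true if exactly one source of the first set is Gaussian.*

*Proof.* Appendix A applies to each non-Gaussian source. After relabeling, source $p$ is Gaussian with variance $v>0$, and (2) holds with $\pi(j)=j$ for $j<p$. Put $\mathbf Z^i=W^i\mathbf X^i$ and $\mathbf Z'^i=W'^i\mathbf X^i$. Then $Z^i_j=c_jZ'^i_j$ for $j<p$, and $Z^i_p=\sum_k d^i_kZ'^i_k$ for some coefficients $d^i_k$.

Both $Z^i_p(t)$ and $Z'^i_p(t)$ are independent of $\mathbf y=(Z'^i_k(t))_{k<p}$, which has a positive density. Given $\mathbf y$, the law of $Z^i_p(t)$ is therefore that of $d^i_pZ'^i_p(t)$ translated by $\sum_{k<p}d^i_ky_k$, and it is the same for almost all $\mathbf y$. No probability law is invariant under a nonzero translation, so $d^i_k=0$ for $k<p$.

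Thus $Z^i_p=d^i_pZ'^i_p$ with $d^i_p\ne0$, and $S'_p(t)$ has a finite variance $v'$. Fix $s$ and choose the $t_i$ so that $\phi^i_p(t_i)=s$. Computing the variance of $Z^i_p(t_i)$ under both sets, and for $i\ne1$ its covariance with $Z^1_p(t_1)$, gives

$$
v+\sigma^2=(d^i_p)^2(v'+\sigma'^2),\qquad
v=d^1_p\,d^i_p\,v'\;1_{\{\phi'^i_p(t_i)=\phi'^1_p(t_1)\}}.
$$

The first equality gives $|d^i_p|=|d^1_p|$. Since $v>0$, the second gives $d^1_pd^i_p>0$ and $\phi'^i_p(t_i)=\phi'^1_p(t_1)$. This is (5) for $j=k=p$, and we conclude as in Appendix A. ∎
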